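# Ordinally Strategy-proof Selling: What Lotteries Add on Single-crossing Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers shares of a good to one buyer. The buyer's preference is drawn from a closed interval of a rich single-crossing domain, by an atomless prior with full support. We ask how far the best deterministic strategy-proof mechanism can be improved by lotteries that use only ordinal information. Truth-telling must be optimal in first-order stochastic dominance, payments must be non-negative, and individual rationality must hold ex post. Lotteries with finite support add no revenue, but general lotteries do. If the willingness to pay varies by a factor of at most $H$, then the supremum of the ratio of the two optimal revenues lies between $(1+\ln H)/2$ and $(3+\ln H)/2$. For every $\delta>0$ we construct a domain of convex preferences and a prior for which lotteries collect a $1-\delta$ fraction of the expected willingness to pay, while deterministic mechanisms collect at most a $\delta$ fraction. The ratio is at most $4$ on quasilinear domains, and is unbounded over domains with positive income effect.

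**Key words:** single-crossing, non-quasilinear preference, random mechanism, stochastic dominance, income effect, surplus extraction

## 1 Introduction

Consider a port authority that leases a share $q$ of a terminal to an operator for a fee $t$. The operator privately knows how she ranks the bundles $(t,q)$. Goswami (2024a) studies this problem when her ranking belongs to a rich single-crossing domain. He characterizes the strategy-proof mechanisms with finite range and gives a program for the best one with a given number of bundles. Goswami (2024b) shows that finite ranges approximate the revenue of every strategy-proof and individually rational mechanism. Thus, among mechanisms that assign one bundle to each report, no revenue is left to gain.

The authority could instead assign a lottery over bundles to each report. The model is ordinal and says nothing about the operator's attitude to risk. Hence we require the truthful lottery to stochastically dominate every other lottery, and every realized bundle to be acceptable. Such a mechanism works for all attitudes to risk, and it needs no information beyond what the deterministic program uses.

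There is reason to expect that these lotteries are useless. Theorem 3.1 shows that they are indeed useless if each has finite support. The mechanism then agrees, on any finite set of preferences, with a mixture of deterministic strategy-proof mechanisms.

Our main result is that this conclusion fails for general lotteries, and we determine by how much. Theorem 4.1 constructs domains of convex preferences on which every type pays, in expectation, nearly her whole willingness to pay for the good. For a suitable prior, deterministic mechanisms collect almost none of this amount (Corollary 4.1). If the willingness to pay varies by a factor of at most $H$, then the largest factor gained is $\frac12\ln H$ plus a term between $\frac12$ and $\frac32$ (Theorem 4.2). In particular, approximation by finite ranges does not extend to lotteries, even up to a constant factor.

Large gains require income effects. On quasilinear single-crossing domains the factor is at most $4$ (Theorem 5.1). However, it is already unbounded for preferences of the form $q-c_\theta(t)$ with $c_\theta$ strictly convex, which have positive income effect (Theorem 5.2).

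### 1.1 Related Literature

For the preferences $\theta q-t$ a posted price is optimal; see Myerson (1981) and Riley and Zeckhauser (1983). Lotteries can help a seller who knows the buyer's cardinal utility. Matthews (1983) and Maskin and Riley (1984) exploit risk aversion. Strausz (2006) shows that lotteries can be profitable in one-dimensional screening when there is bunching. Briest et al. (2010) obtain unbounded gains with several goods. These papers impose incentive constraints only in expected utility.

Our incentive constraint is due to Gibbard (1977). Peters et al. (2014) and Pycia and Ünver (2015) study when random mechanisms without payments decompose into deterministic ones. Yang (2026) purifies stochastically ordered lotteries in screening by a monotone coupling. Our lotteries are not assumed to be ordered.

The closest papers are Hoefer et al. (2016) and Pomatto et al. (2020). Both obtain truthfulness in stochastic dominance when sure outcomes are ranked quasilinearly. Hoefer et al. show that, on binary single-parameter domains, it implements the same allocation rules as truthfulness in expectation. Pomatto et al. show that, with finitely many types, independent noise in the payments makes a strictly Bayesian incentive compatible mechanism ordinally incentive compatible. We borrow their idea that diffuse noise turns a comparison of means into dominance; see also Mu et al. (2024). Their noise is in general unbounded, and they set individual rationality aside. We need bounded lotteries, ex post individual rationality and a continuum of types. We know of no earlier bound on the revenue gain under these constraints on single-crossing domains with income effects.

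Section 2 contains the definitions. Section 3 treats finite lotteries, Section 4 general lotteries, and Section 5 income effects. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

Let $\mathbb Z=[0,\infty[\times[0,1]$. In a bundle $(t,q)$, $t$ is the payment and $q$ is the share. We write $(t,q)<(t',q')$ if $t<t'$ and $q<q'$, and call such a pair *diagonal*. We write $z\le z'$ if $z<z'$ or $z=z'$. A preference $R$ has strict part $P$ and indifference part $I$. It is *classical* if it is complete, transitive, continuous, strictly decreasing in $t$ and strictly increasing in $q$. It is *convex* if its upper contour sets are convex.

**Definition 2.1.** A set of classical preferences is a **rich single-crossing domain** if indifference curves of distinct members meet at most once, and every diagonal pair is indifferent under some member.

By Theorem 2.1 and Lemma 3.2 of Goswami (2024a), such a domain can be indexed as $\{R_\theta:\theta\in\mathbb R\}$ so that the following holds.

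**(SC)** For each pair $z<z'$ there is $\theta^*$ such that $zP_\theta z'$ for $\theta<\theta^*$, $zI_{\theta^*}z'$, and $z'P_\theta z$ for $\theta>\theta^*$.

Two distinct bundles that are not diagonal receive the same strict ranking from all classical preferences. Hence
$$\theta<\theta',\quad zR_\theta z',\quad z'R_{\theta'}z\quad\Longrightarrow\quad z\le z'.\tag{1}$$

The buyer's type lies in $\Theta=[\underline\theta,\overline\theta]$. Her *willingness to pay* $w(\theta)$ is defined by $(w(\theta),1)I_\theta(0,0)$, and we assume that it is finite on $\Theta$. It is positive and increasing. Every prior $\mu$ on $\Theta$ is assumed to be atomless with full support. Let $G(\theta)=\mu([\theta,\overline\theta])$.

**Definition 2.2.** A **random mechanism** assigns to each report $\theta\in\Theta$, measurably, the distribution of a random bundle $X_\theta\in\mathbb Z$. It is **ordinally strategy-proof** if
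$$\Pr[X_\theta\,R_\theta\, z]\ge\Pr[X_{\theta'}\,R_\theta\, z]\qquad\text{for all }\theta,\theta'\in\Theta,\ z\in\mathbb Z .$$
It is **admissible** if, in addition, $X_\theta R_\theta(0,0)$ almost surely for every $\theta$.

Ordinal strategy-proofness says that $u(X_\theta)$ first-order stochastically dominates $u(X_{\theta'})$, where $u$ is a continuous representation of $R_\theta$. By matching quantiles, we can then couple the two lotteries so that $X_\theta R_\theta X_{\theta'}$ almost surely. The deterministic admissible mechanisms are exactly the strategy-proof and individually rational mechanisms of Goswami (2024a).

Let $T(\theta)$ be the expected payment in $X_\theta$, so that revenue is $\int T\,d\mu$. Let $\mathrm{Ord}$ be the supremum of revenue over admissible mechanisms. Let $\mathrm{Det}$ be the supremum over deterministic admissible mechanisms, with any range. The best posted price for the whole good earns $\mathrm{Post}=\sup_\theta w(\theta)G(\theta)$. Thus
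$$\mathrm{Post}\le\mathrm{Det}\le\mathrm{Ord}\le\int w\,d\mu .$$
The next two lemmas bound $\mathrm{Det}$ from below and from above.

**Lemma 2.1.** Call bundles $z_i=(t_i,q_i)$ a *ladder* for $\theta_1<\dots<\theta_n$ if $t_1\le\dots\le t_n$ and $z_iR_{\theta_i}z_j$ for all $0\le j<i$, where $z_0=(0,0)$.

(i) Every ladder satisfies $\mathrm{Det}\ge\sum_it_i\,[G(\theta_i)-G(\theta_{i+1})]$, where $G(\theta_{n+1})=0$.

(ii) Fix an admissible mechanism and $\alpha>0$. Suppose that for all $\theta_1<\dots<\theta_n$ there is a random ladder with $E\,t_i\ge\alpha T(\theta_i)$ for all $i$. Then $\mathrm{Det}\ge\alpha\int T\,d\mu$.

**Lemma 2.2.** Let $m:\Theta\to\mathbb R_+$, and let $\xi$ be nondecreasing on $[0,1]$ with $\xi(0)=0$. Suppose that
$$t'-t\le m(\theta)\,[\xi(q')-\xi(q)]$$
whenever $(t,q)<(t',q')$ and $(t',q')R_\theta(t,q)R_\theta(0,0)$. Then $\mathrm{Det}\le\xi(1)\sup_\theta m(\theta)G(\theta)$.

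*Proofs:* See the Appendix.

## 3 Analysis of Strategy-proofness when Lotteries are Finite

**Theorem 3.1.** Consider an admissible mechanism in which every $X_\theta$ has finite support. For all $\theta_1<\dots<\theta_n$, the lotteries can be coupled so that, almost surely,
$$X_{\theta_i}\,R_{\theta_i}\,X_{\theta_j}\qquad\text{for all }i,j.$$
Consequently the revenue of the mechanism is at most $\mathrm{Det}$.

*Proof:* We first couple nearby types, and then chain the couplings by using (SC). See the Appendix for details. ∎

The sizes of the supports need not be bounded, and their union may be a continuum.

## 4 Optimal Mechanisms with General Lotteries

**Theorem 4.1.** Let $M\ge1$ be an integer, $h>1$ and $\epsilon>0$. There are a rich single-crossing domain of convex preferences, an interval of it indexed by $\Theta=[1,h]$, and an admissible mechanism such that:

(i) $\theta\le w(\theta)\le(1+\epsilon)\theta$ for every $\theta\in\Theta$;

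(ii) $T(\theta)\ge\left(\frac M{M+1}-\epsilon\right)w(\theta)$ for every $\theta\in\Theta$;

(iii) $\mathrm{Det}\le(M+\epsilon)\,\mathrm{Post}$ for every prior.

*Proof:* See the Appendix.

We describe the idea. The buyer receives one of $M+1$ roughly equally likely prizes. Of these, $M$ are fixed shares, each sold at nearly her reported willingness to pay. The remaining prize is a smaller share, almost free and tailored to her report. She ranks it first, but much higher types rank it last. A large understatement makes each of the $M$ shares cheaper, yet lifts none of them above the next better truthful prize. At the same time it sends the best prize to the bottom. Hence the truthful lottery dominates.

By Theorem 3.1, finitely many prizes cannot also deter small lies. We therefore add noise and rare cheap bundles that cancel the first-order effect of a lie. One further rare component covers the second-order effect.

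For $H>1$, let $\rho(H)$ be the supremum of $\mathrm{Ord}/\mathrm{Det}$ over all rich single-crossing domains, intervals and priors with $w(\overline\theta)\le Hw(\underline\theta)$.

**Theorem 4.2.** For every $H>1$,
$$\frac{1+\ln H}2\le\rho(H)\le\frac{3+\ln H}2 .$$
The lower bound holds even if preferences are required to be convex.

*Proof:* On the interval of Theorem 4.1, with $\epsilon<h-1$, take the smoothed equal-revenue prior $G(\theta)=\theta^{-1}\min\{1,(h-\theta)/\epsilon\}$. Then
$$\mathrm{Post}\le1+\epsilon,\qquad\int w\,d\mu\ge1+\int_1^hG(\theta)\,d\theta\ge1+\ln(h-\epsilon).\tag{2}$$
Take $M=1$ and $h=H/(1+\epsilon)$, and let $\epsilon\to0$. This gives the lower bound.

For the upper bound fix an admissible mechanism. For $x\ge0$ define $\theta_x$ by $G(\theta_x)=e^{-x}$, and let $r(x)=e^{-x}T(\theta_x)$. The revenue is $\int_0^\infty r$, and $r(x)\le\mathrm{Post}\le\mathrm{Det}$.

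Let $x<y$. Couple the two lotteries so that $X_{\theta_y}R_{\theta_y}X_{\theta_x}$, and let $t_x,t_y$ be the realized payments. If $t_x\le t_y$, the two bundles form a ladder. Otherwise we use the ladder consisting of $X_{\theta_x}$ alone. In both cases Lemma 2.1(i) gives
$$\mathrm{Det}\ge t_x(e^{-x}-e^{-y})+t_ye^{-y}.$$
Taking expectations, we obtain $r(x)+r(y)\le(1+e^{x-y})\,\mathrm{Det}$.

Put $a=\frac12\ln H$ and $y=x+a$, and integrate over $x\in[0,a]$. This yields
$$\int_0^{2a}r\le(a+ae^{-a})\,\mathrm{Det}\le\left(a+\tfrac12\right)\mathrm{Det}.$$
Finally, $\int_{2a}^\infty r\le w(\overline\theta)/H\le w(\underline\theta)\le\mathrm{Det}$. ∎

**Corollary 4.1.** For every $\delta>0$ there are a rich single-crossing domain of convex preferences, an interval and a prior such that
$$\mathrm{Ord}\ge(1-\delta)\int w\,d\mu\qquad\text{and}\qquad\mathrm{Det}\le\delta\int w\,d\mu .$$

*Proof:* Choose $M$ and $\epsilon$ with $\frac1{M+1}+\epsilon\le\delta$. Apply Theorem 4.1 and (2) with $h$ large. ∎

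## 5 The Role of Income Effects

A domain is *quasilinear* if each $R_\theta$ is represented by $v_\theta(q)-t$. The function $v_\theta$ need not be linear or concave.

**Theorem 5.1.** On every quasilinear rich single-crossing domain, $\mathrm{Ord}\le4\,\mathrm{Det}$ for every interval and prior.

A preference has *positive income effect* if the conditions $(t_1,q)I(t_1',q')$ and $(t_2,q)I(t_2',q')$, with $q<q'$ and $t_1<t_2$, imply $t_2'-t_2<t_1'-t_1$; see Kazumura et al. (2020). This holds for $q-c(t)$ whenever $c$ is increasing and strictly convex. The domain built for Theorem 4.1 lacks this property. The next result shows that imposing it does not restore a constant bound.

**Theorem 5.2.** For every integer $n\ge2$ there are a rich single-crossing domain, an interval and a prior with
$$\mathrm{Ord}\ge\frac{n-1}{68}\,\mathrm{Det},$$
such that each preference in the domain is represented by $q$ minus an increasing, strictly convex function of $t$.

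*Proofs:* See the Appendix.

## 6 Concluding Remarks

On rich single-crossing domains, deterministic mechanisms cannot be improved by finite admissible lotteries. General admissible lotteries can improve them by a factor of $\frac12\ln H+O(1)$, and by no more. Our examples are built for the purpose, and we do not claim large gains on familiar parametric domains. We leave open the best constant in Theorem 5.1, and the growth rate in $H$ of the gain under positive income effect.

## Appendix

**Proof of Lemma 2.1.** (i) Give each type her best bundle from $z_0,\dots,z_n$, breaking ties toward the larger payment. This mechanism is deterministic and admissible. If $t_j<t_i$, then $j<i$ and $z_iR_{\theta_i}z_j$, so $z_j<z_i$. By (SC), $z_iR_\theta z_j$ for all $\theta\ge\theta_i$. Thus every type $\theta\ge\theta_i$ pays at least $t_i$.

(ii) For $x\in\,]0,1[$, define $\theta_i$ by $G(\theta_i)=1-(i-1+x)/n$. By (i),
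$$\mathrm{Det}\ge\frac\alpha n\sum_{i=1}^nT(\theta_i)-\frac{\alpha\, w(\overline\theta)}n .$$
Average over $x$ and let $n\to\infty$. ∎

**Proof of Lemma 2.2.** Fix a deterministic admissible mechanism. Define $\theta_i$ by $G(\theta_i)=1-(i-1)/n$. Let $z_i=(t_i,q_i)$ be the bundle of $\theta_i$, and let $z_0=(0,0)$. By (1), $z_1\le\dots\le z_n$. By admissibility and (SC), $z_iR_{\theta_i}z_{i-1}R_{\theta_i}(0,0)$. Therefore $t_i-t_{i-1}\le m(\theta_i)[\xi(q_i)-\xi(q_{i-1})]$, the case $t_i=t_{i-1}$ being trivial. Hence
$$\frac1n\sum_{i=1}^nt_i=\sum_{i=1}^nG(\theta_i)(t_i-t_{i-1})\le\xi(1)\sup_\theta m(\theta)G(\theta).$$
The payment rule is monotone and bounded, so the left side converges to the revenue. ∎

### Proof of Theorem 3.1

All lotteries are supported in the compact set $K=[0,w(\overline\theta)]\times[0,1]$. Call $\theta$ and $\theta'$ *linked* if some coupling satisfies both $X_\theta R_\theta X_{\theta'}$ and $X_{\theta'}R_{\theta'}X_\theta$ almost surely.

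**Step 1: For each bundle $x$, the set $\{(\theta,z):xP_\theta z\}$ is open.** Let $xP_\theta(t,q)$. For small $\epsilon>0$ we have $xP_\theta z^+$, where $z^+=(\max\{t-\epsilon,0\},\min\{q+\epsilon,1\})$. By (SC), or by monotonicity if $x,z^+$ are not diagonal, $xP_{\theta'}z^+$ for all $\theta'$ near $\theta$. Every type weakly prefers $z^+$ to every bundle within distance $\epsilon$ of $(t,q)$. This proves the step.

**Step 2: Each $\theta$ is linked to all nearby types.** Let $x,y$ be in the support of $X_\theta$, with $xP_\theta y$. The set $\{z\in K:yR_\theta z\}$ is compact. By Step 1, all types $\theta'$ near $\theta$ strictly prefer $x$ to every member of it. There are finitely many pairs $x,y$, so one neighborhood of $\theta$ serves for all of them.

Take $\theta'$ in this neighborhood, and couple the lotteries so that $X_{\theta'}R_{\theta'}X_\theta$. For every $y$ in the support of $X_\theta$, up to null sets,
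$$\{X_\theta\, P_\theta\, y\}\subseteq\{X_{\theta'}\,P_\theta\, y\}.$$
By ordinal strategy-proofness at $\theta$, the first event is at least as likely as the second. So they coincide almost surely. On the event $\{X_\theta=y\}$ we therefore have $yR_\theta X_{\theta'}$ almost surely. Thus $\theta$ and $\theta'$ are linked.

**Step 3: Chaining.** Suppose that consecutive members of $\theta_1<\dots<\theta_n$ are linked. Glue the couplings into a Markov chain $x_1,\dots,x_n$. By (1), $x_1\le\dots\le x_n$. By (SC), type $\theta_i$ weakly prefers $x_{j+1}$ to $x_j$ for $j<i$, and $x_j$ to $x_{j+1}$ for $j\ge i$. Hence $x_iR_{\theta_i}x_j$ for all $i,j$. In particular, $\theta_1$ and $\theta_n$ are linked.

Now fix $a<b$ in $\Theta$, and let $c$ be the supremum of the types in $[a,b]$ linked to $a$. By Step 2 and chaining, $c$ is linked to $a$. For the same reason $c<b$ is impossible. Thus all pairs are linked, and the previous paragraph gives the required coupling. This coupling is a random ladder, so Lemma 2.1(ii) applies with $\alpha=1$. ∎

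### Two lemmas for the constructions

**Lemma A.1.** Let $\zeta$ have the symmetric triangular density on an interval of length $2W$. Let $Y$ be bounded and independent of $\zeta$, with $EY\ge0$. Then for every $y$, both
$$\Pr[\zeta+Y\le y]-\Pr[\zeta\le y]\qquad\text{and}\qquad\Pr[\zeta-Y\ge y]-\Pr[\zeta\ge y]$$
are at most $E[Y^2]/(2W^2)$.

*Proof:* The distribution function $\Psi$ of $\zeta$ has a $W^{-2}$-Lipschitz derivative. Hence $\Psi(y-Y)-\Psi(y)\le-\Psi'(y)Y+Y^2/(2W^2)$. Take expectations. The second bound follows by symmetry. ∎

**Lemma A.2.** For $j=0,\dots,M$ and $\theta\in[0,L]$, let $\phi_j^\theta$ be an increasing homeomorphism of $\mathbb R$. Suppose that $\phi^\theta_j(t)$ is jointly continuous and strictly increasing in $\theta$, and that $0<c\le\phi_j^\theta(t)-t\le C$ for constants $c,C$.

Then there are shares $0=q_{-1}<q_0<\dots<q_M=1$ and a rich single-crossing domain of convex preferences with the following property. For $\theta\in[0,L]$, the indifference curves of $R_\theta$ are the parts in $\mathbb Z$ of the polygons with vertices $(t_j,q_j)$, where $t_{-1}\in\mathbb R$ and $t_j=\phi_j^\theta(t_{j-1})$.

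*Proof:* Extend the maps by $\phi_j^\theta(t)=t+e^\theta(\phi_j^0(t)-t)$ for $\theta<0$, and by $\phi_j^\theta=\phi_j^L+\theta-L$ for $\theta>L$. They remain increasing homeomorphisms, jointly continuous and strictly increasing in $\theta$. For each $\theta$, any two increments $\phi_j^\theta(t)-t$ have ratio at most $C/c$. Call $[q_{j-1},q_j]$ *band $j$*, and make each band $C/c$ times as wide as the preceding one.

For $\alpha\in[0,1]$, the map $t\mapsto(1-\alpha)t+\alpha\phi_j^\theta(t)$ is an increasing homeomorphism. So each point lies on exactly one $\theta$-polygon. Ranking the polygons by $t_{-1}$, with smaller values better, defines a classical preference. By the choice of widths, $t$ is a concave function of $q$ along each polygon. Hence the preference is convex.

Suppose that polygons of $\theta<\theta'$ meet at fraction $\alpha$ of a band. Let them enter the band at $t,t'$, with increments $i,i'$ over the band. Then $t+\alpha i=t'+\alpha i'$. If $\alpha=0$, then $t=t'$ and $i'>i$. If $\alpha>0$, then monotonicity of the maps in $t$ and $\theta$ forces $t'<t$, and again $i'>i$. So the horizontal difference of the polygons has positive one-sided derivatives at each of its zeros. It therefore has at most one zero.

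Finally, let $(t,q)<(t',q')$. The payment at share $q'$ on the $\theta$-polygon through $(t,q)$ is continuous in $\theta$. It tends to $t$ as $\theta\to-\infty$, and to $\infty$ as $\theta\to\infty$. So it equals $t'$ for some $\theta$, which proves richness. ∎

### Proof of Theorem 4.1

We index the types by $[0,L]$, and relabel $\theta$ as $h^{\theta/L}$ at the end. Fix $V\ge2$ with $2/V<\epsilon$. For large $L$ put
$$W=L^{2/3},\qquad\Lambda=3L(M+1),\qquad A=\Lambda+1,\qquad S=e^{2L},$$
$$\eta=Ae^{-L},\qquad\kappa=L/\ln h,\qquad\beta(\theta)=e^{(\theta+2W)/\kappa}.$$
We take $L$ so large that
$$V\le L,\qquad2W\le L,\qquad\eta\le\min\{\epsilon,1/3\},\qquad W^2\ge V^2e^V\Lambda.\tag{3}$$

**Step 1: The domain.** Let $a_{-1}=A$, and $a_j=(1-j/M)e^{-L}$ for $0\le j\le M$. Let $b_{-1}=b_0=S$, and $b_j=3L(M+1-j)$ for $1\le j\le M$. For $j=-1,\dots,M$ define
$$f_j(\theta,t)=s_j(t)+a_je^\theta+S\,(t-\beta(\theta))^+,\qquad s_j(t)=\begin{cases}St,&t\le0,\\ b_jt,&0\le t\le1,\\ b_j+\kappa\ln t,&t\ge1.\end{cases}$$
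The slopes of $f_j$ in $t$ lie between two positive constants, uniformly in $\theta\in[0,L]$. So do the differences $f_{j-1}-f_j$. Define $\phi_j^\theta$ by
$$f_j(\theta,\phi_j^\theta(t))=f_{j-1}(\theta,t).$$
These maps are jointly continuous increasing homeomorphisms, and their increments lie between two positive constants.

For fixed $t'>t$, the difference $f_j(\theta,t')-f_{j-1}(\theta,t)$ strictly decreases in $\theta$. This is because $a_j<a_{j-1}$, and $(t'-\beta)^+-(t-\beta)^+$ is nonincreasing in $\beta$. Hence $\phi_j^\theta(t)$ strictly increases in $\theta$, and Lemma A.2 gives the domain.

Let $d_\theta(z)$ be the common value of $f_j(\theta,t_j)$ at the vertices of the $\theta$-polygon through $z$. Type $\theta$ prefers smaller values of $d_\theta$, and $d_\theta(0,0)=Ae^\theta$. We have $f_M(\theta,\beta(\theta))=3L+\theta+2W\le Ae^\theta$, and $f_M$ has slope at least $S$ beyond $\beta(\theta)$. Therefore
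$$1\le\beta(\theta)\le w(\theta)\le\beta(\theta)+\eta.\tag{4}$$

We also need a family of cheap bundles. For $s\in[0,2A]$ and $a=(1-\alpha)A+\alpha a_0$ with $\alpha\in[0,1]$, write $\langle s,a\rangle=(s/S,\alpha q_0)$. Then
$$d_\theta\langle s,a\rangle=s+ae^\theta\qquad\text{for all }\theta\in[0,L].\tag{5}$$
Indeed, $y=s+ae^\theta\le3Ae^L\le S$. So the polygon of value $y$ has $t_{-1}=(y-Ae^\theta)/S$ and $t_0=(y-a_0e^\theta)/S$, both at most $1$. At fraction $\alpha$ of band $0$ its payment is $s/S$.

**Step 2: The mechanism.** Let $\pi=(1-1/V)/(M+1)$. Let $\omega$ be uniform on $[0,\Lambda]$, and let $\zeta$ be triangular on $[0,2W]$. All draws are independent. On report $r$ the seller selects one of the following components.

- **(a)** With probability $1/V$, she assigns $\langle r+\omega,\,e^{-r}\rangle$.
- **(b)** With probability $\pi$, she assigns $\langle r,\,e^{-r}\rangle$.
- **(c$_j$)** For each $j=1,\dots,M$, with probability $\pi$, she makes a further draw. With probability $1-1/V$ she assigns $(e^{(r+\zeta)/\kappa},q_j)$. With probability $1/V$ she assigns $\langle b_j+r+\zeta-V,\ a_j+Ve^{-r}\rangle$.

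By (3), the parameters of all the cheap bundles lie in the permitted ranges.

Let the true type be $\theta$. Put $\ell=\theta-r$, $\Delta=e^\ell-1-\ell\ge0$, and $g_j=b_j+a_je^\theta\in[b_j,b_j+1]$. By (5) and the formula for $f_j$, the value of $d_\theta-\theta$ is
$$1+\omega+\Delta\ \text{ in (a)},\qquad1+\Delta\ \text{ in (b)},\qquad\text{at least }g_j+\zeta+Y\ \text{ in (c}_j),$$
where
$$Y=\begin{cases}-\ell&\text{with probability }1-1/V,\\ V(e^\ell-1)-\ell&\text{with probability }1/V.\end{cases}$$
If $r=\theta$, the payment never exceeds $\beta(\theta)$, so the value in (c$_j$) is exactly $g_j+\zeta$. Thus a truthful buyer always has $d_\theta\le A+\theta\le Ae^\theta$. This is ex post individual rationality.

**Step 3: Ordinal strategy-proofness.** Fix $\theta$, $r$ and a threshold $y$. The *excess* of a component is the conditional probability of $\{d_\theta-\theta\le y\}$ under report $r$, minus that under report $\theta$. We must show that the weighted sum of the excesses is at most $0$. The excesses of (a) and (b) are never positive.

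Since $Y\ge-L$, the excess of (c$_j$) can be positive only if $y\in\,]b_j-L,\,b_j+2L[$. These intervals are disjoint and lie in $[1,\Lambda]$. If $\ell\le-V$, then $Y\ge0$ and no excess is positive. So we may assume that $\ell\ge-V$, that $y\in[1,\Lambda]$, and that exactly one component (c$_j$) has positive excess.

*Case (i): $\Delta>y-1$.* Component (b) has excess $-1$. Component (c$_j$) has the same weight and has excess at most $1$.

*Case (ii): $\Delta\le y-1$.* Component (a) contributes $-\Delta/(V\Lambda)$ to the weighted sum. Replace the second value of $Y$ by $(V-1)\ell$, which is no larger. The resulting variable has mean $0$ and second moment $(V-1)\ell^2$. Also $\Delta\ge e^{-V}\ell^2/2$, because $\ell\ge-V$. By Lemma A.1 and (3), the excess of (c$_j$) is at most
$$\frac{V\ell^2}{2W^2}\le\frac{Ve^V\Delta}{W^2}\le\frac\Delta{V\Lambda}.$$

In both cases the weighted sum is at most $0$. Thus the mechanism is admissible.

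**Step 4: Payments.** We have $T(\theta)\ge\frac M{M+1}(1-1/V)^2\,h^{\theta/L}$. By (4),
$$1\le\frac{w(\theta)}{h^{\theta/L}}\le h^{2W/L}+\eta ,$$
and the right side tends to $1$ as $L\to\infty$. Since $2/V<\epsilon$, parts (i) and (ii) hold for large $L$.

**Step 5: Deterministic revenue.** Consider a $\theta$-polygon with $d_\theta\le Ae^\theta$. Its increment over band $0$ is $(A-a_0)e^\theta/S\le\eta\le\eta\, w(\theta)$.

Its increment over a band $j\ge1$ is at most $w(\theta)$. If $t_{j-1}\ge0$, this follows from $t_j\le t_M\le w(\theta)$. If $t_{j-1}=\tau<0$, then
$$f_j(\theta,\tau+1)\ge s_j(\tau+1)\ge S\tau+1\ge f_{j-1}(\theta,\tau),$$
so the increment is at most $1\le w(\theta)$.

Let $\xi$ be linear on each band, rising by $\eta$ over band $0$ and by $1$ over every other band. Lemma 2.2 with $m=w$ gives $\mathrm{Det}\le(M+\eta)\,\mathrm{Post}$. This proves (iii). ∎

### Proof of Theorem 5.1

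Normalize $v_\theta(0)=0$. Fix an admissible mechanism and a finite increasing list of types. Select the first type. Then repeatedly select the first later type whose expected payment exceeds three times that of the last selected type. Number the selected types $1,2,\dots$, and write $v_k,X_k,T_k$ for their valuations, lotteries and expected payments. Thus $T_j\le3^{j-k}T_k$ for $j\le k$.

Let $Q_k$ be the quantile function of the share in $X_k$. We view quantile functions as random variables on $]0,1[$ with Lebesgue measure. Put $\bar q_0=\bar t_0=0$ and
$$\bar q_k=\max_{j\le k}Q_j,\qquad\bar t_k=\bar t_{k-1}+v_k(\bar q_k)-v_k(\bar q_{k-1}).$$
Assign $(\bar t_k,\bar q_k)$ to selected type $k$ and to the unselected types that come between it and the next selected type. By (SC), this is a random ladder.

Fix $k$. For $j\le k$, let $g_j$ be the quantile function of the utility $v_k(q)-t$ of $X_j$. Put $e_j=v_k(Q_j)-g_j$. Since payments are non-negative, $e_j\ge0$. Also $Ee_j=T_j$. Admissibility gives $g_k\ge0$, and $g_k\ge g_j$ for $j<k$. Hence $g_k\ge v_k(\bar q_{k-1})-\sum_{j<k}e_j$, and so
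$$\bar t_k-\bar t_{k-1}\ge v_k(Q_k)-v_k(\bar q_{k-1})\ge e_k-\sum_{j<k}e_j .$$
Taking expectations and summing the increments, we obtain
$$E\,\bar t_k\ge T_k-\sum_{j<k}(k-j-1)T_j\ge T_k\Big(1-\sum_{i\ge1}(i-1)3^{-i}\Big)=\tfrac34T_k .$$
Every type that is assigned this bundle has expected payment at most $3T_k$ in the given mechanism. Lemma 2.1(ii) applies with $\alpha=1/4$. ∎

### Proof of Theorem 5.2

Put $\epsilon=1/n$ and $\Theta=[0,K]$, where $K=Nn$ and $N$ is a large integer. Below, $C$ denotes positive constants that depend on $n$ but not on $N$.

**Step 1: The domain.** Say that an integer $k\in[0,K]$ lies in *block* $b(k)=\lfloor k/n\rfloor$. Put
$$m_k=(2n)^{k-nb(k)-n},\qquad\tau_k=2^k/m_k .$$
Within a block, $\tau_{k+1}=\epsilon\tau_k$. For $x\ge0$, let $J(k,x)$ be the largest integer $j\in[nb(k),k]$ with $\tau_j\ge x$, or $nb(k)$ if there is none. Define
$$\gamma_k(x)=2^{-J(k,x)}+\epsilon\,2^{-k}\,\frac{1+2x}{1+x}.$$
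The index $J$ is nonincreasing in $x$ and nondecreasing in $k$. So $\gamma_k(x)$ strictly increases in $x$ and strictly decreases in $k$. Interpolate linearly between integers to define $\gamma_\theta$ on $\Theta$. Then, with the derivative taken off the integers,
$$2^{-\theta}\le\gamma_\theta\le2^{n+1-\theta},\qquad\epsilon\,2^{-\theta-1}\le-\partial_\theta\gamma_\theta\le2^{n+1-\theta}.\tag{6}$$

Set $\gamma_\theta=e^{-\theta}\gamma_0$ for $\theta<0$, and $\gamma_\theta=e^{K-\theta}\gamma_K$ for $\theta>K$. Let $c_\theta(t)=\int_0^t\gamma_\theta$, and let $R_\theta$ be represented by
$$u_\theta(t,q)=17Nq-c_\theta(t).$$
Each $c_\theta$ is increasing and strictly convex. For $t<t'$, the difference $c_\theta(t')-c_\theta(t)$ decreases continuously and strictly from $\infty$ to $0$ as $\theta$ runs over $\mathbb R$. Hence the domain is rich and single-crossing.

**Step 2: Random prices.** Let $p_j$ equal $\tau_j$ with probability $m_j$, and $\epsilon2^j$ otherwise. Then $2^j\le Ep_j\le(1+\epsilon)2^j$. Since $\gamma_j\le2^{1-j}$ on $[0,\tau_j]$, we have $Ec_j(p_j)\le3$. Define
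$$\nu_j=6\epsilon j+3b(j),\qquad U_j(\theta)=\nu_j+E[c_j(p_j)-c_\theta(p_j)],\qquad U(\theta)=\max_{0\le j\le K}U_j(\theta).$$
Let $k(\theta)$ be the smallest maximizer. To locate it, put $k=\lfloor\theta\rfloor$ and note that $U_k(\theta)\ge\nu_k\ge0$.

- If $j$ lies in an earlier block than $k$, then $U_j(\theta)\le\nu_j+3<\nu_k$.
- If $j\ge\theta+6$, then (6) gives $U_j(\theta)\le\nu_k+6(j-k)+3-2^{j-\theta}<\nu_k$.
- Suppose that $j<k$ and that $j$ and $k+1$ lie in the same block. For $x\in\,]\tau_{j+1},\tau_j]$ we have $J(j,x)=J(k,x)=J(k+1,x)=j$. Hence
$$E[c_j(p_j)-c_\theta(p_j)]\le2^{-j}\big(E\min\{p_j,\tau_{j+1}\}+2\epsilon\,Ep_j\big)\le2\epsilon+2\epsilon(1+\epsilon)\le5\epsilon ,$$
and again $U_j(\theta)<\nu_k$.

Therefore $\theta-n\le k(\theta)\le\theta+6$. Moreover,
$$k(\theta)\ge\lfloor\theta\rfloor\quad\text{unless }\lfloor\theta\rfloor\text{ is the last index of its block}.\tag{7}$$
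It follows that $2^\theta/C\le p_{k(\theta)}\le C2^\theta$ and $|U(\theta)-9\epsilon\theta|\le C$. The function $U$ is continuous and piecewise linear, and by (6) it is $C$-Lipschitz.

We also use a sure price $p^0(\theta)=\epsilon2^{\theta-n-1}$, together with
$$U^0(\theta)=\int_0^\theta\!\int_0^{p^0(v)}\big(-\partial_v\gamma_v(x)\big)\,dx\,dv .$$
By (6), $0\le U^0\le N$.

**Step 3: The mechanism.** Let $\zeta$ be triangular on $[2N,4N]$, and let $\omega$ be uniform on $[0,15N]$. All draws are independent. On report $r$ the seller uses each of two components with probability $1/2$:

- **(a)** $t=p_{k(r)}$ and $17Nq=c_r(t)+U(r)+\zeta$;
- **(b)** $t=p^0(r)$ and $17Nq=c_r(t)+U^0(r)+\omega$.

In both components $c_r(t)\le C$, so $q\in[0,1]$ for large $N$. Truthful utility is always non-negative, so ex post individual rationality holds.

Let the true type be $\theta$, and put $\ell=\theta-r$. Her utility is $U(\theta)+\zeta-Y$ in (a) and $U^0(\theta)+\omega-Y^0$ in (b), where
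$$Y=U(\theta)-U(r)+c_\theta(p_{k(r)})-c_r(p_{k(r)}),\qquad Y^0=\int_r^\theta\!\int_{p^0(r)}^{p^0(v)}\big(-\partial_v\gamma_v(x)\big)\,dx\,dv .$$
We have $Y^0\ge0$ and $EY=U(\theta)-U_{k(r)}(\theta)\ge0$. Further, by Step 2 and (6),
$$Y\ge9\epsilon\ell-C+2^{-\ell}/C .$$
So there is $\ell_0$, independent of $N$, such that $Y\ge0$ surely whenever $|\ell|\ge\ell_0$. For such lies the truthful lottery dominates.

Let $|\ell|\le\ell_0$. By Step 2 and (6), $|Y|\le C|\ell|$ and $\ell^2/C\le Y^0\le C$. Fix a utility threshold $y$. By Lemma A.1, the lie raises $\Pr[u_\theta\ge y]$ in component (a) by at most $C\ell^2/N^2$. It can raise this probability only if $2N\le y\le13N+C$. For such $y$ and large $N$, it lowers the corresponding probability in component (b) by exactly
$$\frac{Y^0}{15N}\ge\frac{\ell^2}{15CN}.$$
For large $N$ the loss covers the gain. Thus the mechanism is admissible.

**Step 4: Revenue.** Let $\mu$ have density proportional to $2^{-\theta}$ on $[0,K]$. Then $G(\theta)\le2^{-\theta}$ and $\mu([k,k+1[)\ge2^{-k-1}$. By (7), $T\ge2^{k-1}$ on $[k,k+1[$ for at least $N(n-1)$ values of $k$. Hence $\mathrm{Ord}\ge N(n-1)/4$.

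By (6), Lemma 2.2 applies with $m(\theta)=2^\theta$ and $\xi(q)=17Nq$. Hence $\mathrm{Det}\le17N$, and the theorem follows. ∎
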